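# THE TIGHTNESS THRESHOLD OF QUATERNION SYNCHRONIZATION UNDER DEPENDENT GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen, Zhao, Cui and So showed that the semidefinite relaxation for synchronizing $n$ unit quaternions from all pairwise measurements is tight under independent Gaussian noise of level $\sigma\le n^{1/4}/16$. They asked whether this order can be improved. We determine how far it can be improved without independence. Let the noise be centered Gaussian, with covariance within a fixed factor $\kappa>1$ of the standard one. For large $n$ and $Cn^{1/4}\le\sigma\le\sqrt n/\log n$, we prove that the worst-case probability of losing tightness is of order $\min\{1,\sigma^8/n^3\}$. The threshold is therefore $n^{3/8}$, with no logarithmic factor. For unit complex numbers the same analysis gives $n^{1/3}$. In our examples every noise entry is exactly standard normal, and the covariance tends to the standard one when $\sigma$ is of larger order than the threshold. The examples also show that the deterministic discordance condition of Chen et al. cannot guarantee tightness beyond order $n^{1/4}$.

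***Index Terms***— Rotation synchronization, Quaternions, Semidefinite relaxation, Dependent noise, Lower bounds

## 1. INTRODUCTION

Rotation synchronization asks for $n$ rotations given noisy measurements of their ratios. When rotations are written as unit quaternions or unit complex numbers, the least-squares estimator solves a non-convex quadratic program. Its semidefinite relaxation (SDR) often has a rank-one solution and then solves the program exactly. A basic question is how much noise this property survives.

Two kinds of answers are known. The first is deterministic. Bandeira, Boumal and Singer [2] proved tightness for unit complex numbers up to noise level of order $n^{1/4}$, assuming only that the noise is *discordant*, which bounds its operator norm and its correlation with the signal. Ling [3] gave a deterministic condition for orthogonal groups. Chen, Zhao, Cui and So [1] extended discordance to quaternions, proved tightness for $\sigma\le n^{1/4}/16$ under independent Gaussian noise, and asked whether this order is optimal.

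The second kind of answer uses independence. Zhong and Boumal [4] reached order $\sqrt{n/\log n}$ in the complex case by a leave-one-out argument, and Ling [5] extended their method to orthogonal groups. At larger noise, Zhang [6] bounded the distance between the SDR solution and the least-squares estimator.

The tightness proofs of both kinds work in regimes where the signal dominates the noise at every node. To our knowledge, nothing beyond order $n^{1/4}$ was known for general well-conditioned Gaussian noise. We show that its threshold is neither $n^{1/4}$ nor $\sqrt{n/\log n}$, and that it distinguishes quaternions from complex numbers.

**Our Contributions.** All results concern complete measurements and centered Gaussian noise whose covariance is within a fixed factor of the standard one.

- The SDR is tight with probability tending to one when $\sigma=o(n^{3/8})$ for quaternions, and when $\sigma=o(n^{1/3})$ for complex numbers (Theorem 4.1).
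- For $Cn^{1/4}\le\sigma\le\sqrt n/\log n$, we construct noise that attains our bound on the failure probability up to a constant (Theorem 4.2). Both exponents are thus optimal.
- When $\sigma$ is of larger order than $n^{1/4}$ and of smaller order than the threshold, the same noise gives a tight SDR although the estimator has constant error at some node. The construction also yields discordant quaternion noise for which tightness fails at $\sigma=Cn^{1/4}$ (Corollary 4.3).

The exponents have a short explanation. Put $\varepsilon=\sigma/\sqrt n$, and let $\beta$ be the real dimension of the scalars. Dependence can cancel the signal at about $n\varepsilon^4$ nodes, and at no more. What remains at such a node is a random scalar of size $\varepsilon$. Tightness is lost only if this scalar falls within distance about $\varepsilon^2$ of zero, which has probability about $\varepsilon^\beta$. The relevant quantity is therefore $n\varepsilon^{4+\beta}$.

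Our proofs borrow the $\ell_2$ estimate and the dual certificate from [2], and the idea of removing one node's measurements from [4]. The term $\alpha\varepsilon^2z_i$ in Lemma 4.7 is a reaction term of the kind found in cavity calculations [7]. Gaussian anti-concentration has been applied to such programs for a different purpose, the analysis of low-rank factorizations [8].

## 2. PROBLEM FORMULATION

**Scalars.** Let $\mathbb F$ be the quaternions ($\beta=4$) or the complex numbers ($\beta=2$), and let $\mathbb U$ be its unit sphere. Write $\operatorname{Im}s=s-\operatorname{Re}s$ and $\nu(s)=s/|s|$. We use the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. See [9] for quaternion linear algebra.

A *standard normal* scalar has independent $N(0,1/\beta)$ real coordinates. Throughout, $G$ is a Hermitian matrix with zero diagonal and independent standard normal entries above the diagonal.

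**Synchronization Problem.** For a fixed $q\in\mathbb U^n$ we observe $Y=qq^*+\sigma W$, where $W$ is Hermitian with zero diagonal. The least-squares problem and its relaxation are

$$\max_{x\in\mathbb U^n}\ x^*Yx, \tag{QP}$$

$$\max\ \langle Y,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=\mathbf 1,\ X\succeq0. \tag{SDP}$$

The relaxation is *tight* if (SDP) has a unique solution and this solution has rank one. It has a *gap* if its value exceeds that of (QP). A gap rules out tightness.

**Noise Model.** For $\kappa\ge1$, write $W\in\mathcal G_n(\kappa)$ if the real coordinates of $(W_{ij})_{i<j}$ form a centered Gaussian vector with covariance $\Sigma/\beta$, where

$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I .$$

The model of [1] is $\kappa=1$, where (QP) is also the maximum likelihood problem. Set

$$\varepsilon=\frac{\sigma}{\sqrt n},\qquad \tau=n\varepsilon^{4+\beta}=\begin{cases}\sigma^8/n^3,&\beta=4,\\ \sigma^6/n^2,&\beta=2.\end{cases}$$

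Conjugation by $\operatorname{Diag}(q)$ acts orthogonally on each noise entry and preserves all properties considered below. In the proofs we therefore take $q=\mathbf 1$.

**Gaussian Estimates.** We use three standard facts [10].

- **(G1)** If $W\in\mathcal G_n(\kappa)$ and $T\subseteq[n]$, then $\|W_{TT}\|\le C_\kappa(\sqrt{|T|}+t)$ with probability at least $1-e^{-t^2}$. This follows from a net argument, since $u^*Wu$ is Gaussian with variance $O(\kappa)$ for unit $u$.
- **(G2)** An $L$-Lipschitz function of independent standard normals is within $t$ of its mean, or of its median, with probability at least $1-2e^{-ct^2/L^2}$.
- **(G3)** Let $\gamma\in\mathbb F^N$ be standard normal and let $R$ be a symmetric real-linear operator on $\mathbb F^N\cong\mathbb R^{\beta N}$. Then $|\langle\gamma,R\gamma\rangle-\operatorname{tr}R/\beta|\le C\|R\|(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.

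## 3. SEMIDEFINITE RELAXATION

This section is deterministic.

### 3.1. Dual Variables and Deletion of a Node

For a Hermitian matrix $M$ with zero diagonal, let $F(M)$ be the value of (SDP) with cost $M$. The dual problem minimizes $\sum_i\lambda_i$ over real $\Lambda=\operatorname{Diag}(\lambda)$ with $\Lambda-M\succeq0$. Both problems are strictly feasible, so their optima are attained and equal.

Let $VV^*$ be a primal solution, where $V$ has unit rows $v_i$. Complementary slackness gives

$$(MV)_i=\lambda_iv_i,\qquad \lambda_i=\|(MV)_i\|. \tag{1}$$

In particular, the dual solution is unique. The next lemma bounds it without comparing the optimizers of different problems.

**Lemma 3.1.** *Let $M^{(i)}$ be $M$ without row and column $i$, and let $V'V'^*$ be any solution for $M^{(i)}$. Put*

$$g_i=F(M)-F(M^{(i)}),\qquad h^{(i)}=\sum_{j\ne i}M_{ij}v'_j .$$

*Then $\max\{\lambda_i,\,2\|h^{(i)}\|\}\le g_i\le2\lambda_i$.*

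*Proof.* Deleting row and column $i$ of $\Lambda-M$ preserves dual feasibility, so $F(M^{(i)})\le F(M)-\lambda_i$. Appending to $V'$ a unit row in the direction of $h^{(i)}$ gives $F(M)\ge F(M^{(i)})+2\|h^{(i)}\|$. By (1), deleting row $i$ of $V$ lowers the objective by $2\lambda_i$, so $F(M^{(i)})\ge F(M)-2\lambda_i$. ∎

### 3.2. A Certificate That Allows Small Dual Variables

We may replace the cost $Y$ by

$$M=\frac{Y-I}{n}=\frac{\mathbf 1\mathbf 1^*-I}{n}+A,\qquad A=\frac{\sigma}{n}W. \tag{2}$$

**Lemma 3.2.** *Suppose $\|A\|\le a$, and let $T=\{i:\lambda_i<1/2\}$.*

*(i) If $V$ has unit rows and $\langle M,VV^*\rangle\ge\mathbf 1^*M\mathbf 1$, then its mean row $m=\mathbf 1^*V/n$ satisfies $\|V-\mathbf 1m\|_F^2=n(1-\|m\|^2)\le16a^2n$.*

*(ii) If $\|A\mathbf 1\|_\infty\le1/8$ and $16a^2+1/n\le1/8$, then $|T|\le256a^4n$.*

*(iii) If $a\le1/4$, $\|A_{TT}\|\le a^2$, and $\lambda_i\ge5a^2$ for all $i\in T$, then the relaxation is tight.*

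*Proof.* (i) Put $E=V-\mathbf 1m$, so that $\|E\|_F^2=n(1-\|m\|^2)\le n$. The hypothesis gives

$$\begin{aligned}\|E\|_F^2&\le\langle A,VV^*\rangle-\mathbf 1^*A\mathbf 1\\&=-(1-\|m\|^2)\mathbf 1^*A\mathbf 1+2\langle A\mathbf 1m,E\rangle+\langle AE,E\rangle\\&\le4a\sqrt n\,\|E\|_F .\end{aligned}$$

(ii) Take $V$ optimal. We have $(MV)_i=m-v_i/n+(A\mathbf 1)_im+(AE)_i$, so $\lambda_i\ge3/4-\|(AE)_i\|$. Hence $|T|\le16\|AE\|_F^2\le256a^4n$.

(iii) For every $u\in\mathbb F^n$,

$$u^*(\Lambda-A)u\ge4a^2\|u_T\|^2-2a\|u_T\|\|u_{T^c}\|+\tfrac14\|u_{T^c}\|^2\ge0 .$$

Thus $\Lambda-M=(\Lambda-A)+(I-\mathbf 1\mathbf 1^*)/n$ is positive definite on $\{u:\mathbf 1^*u=0\}$. Its kernel has dimension at most one over $\mathbb F$. Every primal solution has its range in this kernel and has trace $n$, so it is unique and of rank one. ∎

## 4. THEORETICAL ANALYSIS

### 4.1. Main Results

**Theorem 4.1.** *For each $\kappa\ge1$ there are $c,C>0$ such that, for all $n\ge2$, $q\in\mathbb U^n$, $W\in\mathcal G_n(\kappa)$ and $\sigma\ge1$,*

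$$\mathbb P(\text{not tight})\le C\tau .$$

*If $0<\sigma\le cn^{1/4}$, then $\mathbb P(\text{not tight})\le Ce^{-c\sqrt n}$.*

**Theorem 4.2.** *For each $\kappa>1$ there are $c,C_1>0$ with the following property. For all large $n$, all $q\in\mathbb U^n$ and*

$$C_1n^{1/4}\le\sigma\le\sqrt n/\log n, \tag{3}$$

*there is $W\in\mathcal G_n(\kappa)$, with every off-diagonal entry standard normal, such that:*

*(a) $\mathbb P(\text{gap})\ge c\min\{1,\tau\}$.*

*(b) If $\tau\to\infty$, then $\mathbb P(\text{gap})\to1$ and $\|\Sigma-I\|\to0$.*

*(c) If $\sigma/n^{1/4}\to\infty$, then with probability tending to one every solution $x$ of (QP) has $\min_{u\in\mathbb U}\|x-qu\|_\infty\ge1/2$.*

The worst-case failure probability over $\mathcal G_n(\kappa)$ is thus of order $\min\{1,\tau\}$ throughout (3). For quaternions, it rises from at most $Ce^{-c\sqrt n}$ to order $1/n$ within a constant factor of $n^{1/4}$, and it reaches order one at $n^{3/8}$.

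**Corollary 4.3.** *Let $\beta=4$. For a suitable absolute constant $C_1$, all large $n$, all $q\in\mathbb U^n$ and all $\sigma$ satisfying (3), there is a Hermitian $W$ with zero diagonal for which the relaxation has a gap and*

$$\|W\|\le3\sqrt n,\qquad\|Wq\|_\infty\le2\sqrt{n\log n}.$$

These two inequalities say that $W$ is $q$-discordant in the sense of [1, Definition 4.1], with $c_1=1$ and $c_2=2$.

### 4.2. Tightness Below the Threshold

In this subsection constants may depend on $\kappa$. By (G1), we can fix $a=C_0\varepsilon$ so that $\mathbb P(\|A\|>a)\le e^{-n}$. The key estimate says that a dual variable below $1/2$ is unlikely to be as small as $\varepsilon^2$.

**Lemma 4.4.** *If $\varepsilon$ is sufficiently small, then for every $i$,*

$$\mathbb P(\lambda_i<5a^2)\le C\varepsilon^\beta\,\mathbb P(\lambda_i<1/2)+2e^{-c/\varepsilon^2}.$$

*Proof.* Since $\Sigma\succeq\kappa^{-1}I$, we can write $W=Z+\kappa^{-1/2}G$ with $Z$ independent of $G$. Condition on $Z$ and on the entries of $G$ outside row and column $i$. This fixes $M^{(i)}$, and we fix a square factor $V'$ of a solution. It suffices to prove the inequality conditionally.

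Take a singular value decomposition of $V'$, whose squared singular values sum to $n-1$. By unitary invariance of the remaining Gaussian row, $\|h^{(i)}\|^2$ has the law of $\sum_l|\zeta_l+t_l\gamma_l|^2$. Here the $\zeta_l\in\mathbb F$ and $t_l\ge0$ are fixed, the $\gamma_l$ are independent standard normals, and $\sum_lt_l^2\ge\varepsilon^2/(2\kappa)$. Therefore

$$\mathbb P(\|h^{(i)}\|\le r)\le e\,\mathbb E\,e^{-\|h^{(i)}\|^2/r^2}\le e\prod_l\Big(1+\frac{2t_l^2}{\beta r^2}\Big)^{-\beta/2}\le C\Big(\frac r\varepsilon\Big)^\beta .$$

Lemma 3.1 gives $\|h^{(i)}\|\le\lambda_i$, so $\mathbb P(\lambda_i<5a^2)\le C\varepsilon^\beta$.

Let $\mu$ be a median of $g_i$. If $\mu<1/4$, then $\lambda_i\le g_i$ gives $\mathbb P(\lambda_i<1/2)\ge1/2$, and the claim follows.

Suppose instead that $\mu\ge1/4$. Entries of feasible matrices have modulus at most one, so $g_i$ is a $2\varepsilon$-Lipschitz function of row $i$ of $G$. The event $\lambda_i<5a^2$ forces $g_i<10a^2\le\mu-1/8$. By (G2), its probability is at most $2e^{-c/\varepsilon^2}$. ∎

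*Proof of Theorem 4.1.* We may assume $\tau\le1$, since the first bound is otherwise trivial and the hypothesis of the second implies it. Bounded $n$ is absorbed into $C$, using $\tau\ge n^{-3}$ when $\sigma\ge1$. So let $n$ be large. Then $\varepsilon\le n^{-1/8}$ is small.

Put $b=\lfloor256a^4n\rfloor$, and let $\mathcal E$ be the event

$$\|A\|\le a,\qquad\|A\mathbf 1\|_\infty\le\tfrac18,\qquad\max_{|S|\le b}\|A_{SS}\|\le a^2 .$$

Each $(A\mathbf 1)_i$ is a centered Gaussian with variance $O(\varepsilon^2)$, so the second condition fails with probability at most $Cne^{-c/\varepsilon^2}$.

The third condition is void if $b=0$. If $b\ge1$, then $\sigma^2\ge c/\varepsilon^2$, and the condition asks that $\|W_{SS}\|\le C_0^2\sigma$ for all $S$ of size $b$. We have $\sqrt b\le C\varepsilon\sigma$, and the number of such sets is at most $\exp(C\sigma^2\varepsilon^2\log(1/\varepsilon))$. By (G1), the condition fails with probability at most $e^{-c\sigma^2}$. Altogether,

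$$\mathbb P(\mathcal E^c)\le e^{-n}+Cne^{-c/\varepsilon^2}. \tag{4}$$

On $\mathcal E$, Lemma 3.2 gives $|T|\le b$, and the relaxation is tight unless some $\lambda_i<5a^2$. If $\sigma\le cn^{1/4}$, then $b=0$ and $T$ is empty, so (4) proves the second claim.

If $\sigma\ge1$, then $n\ge\varepsilon^{-2}$. Summing Lemma 4.4 over $i$ gives

$$\begin{aligned}\mathbb P(\text{not tight})&\le\mathbb P(\mathcal E^c)+C\varepsilon^\beta\big(b+n\,\mathbb P(\mathcal E^c)\big)+2ne^{-c/\varepsilon^2}\\&\le C\tau+Cn^2e^{-c/\varepsilon^2}.\end{aligned}$$

Finally, $ne^{-c/\varepsilon^2}\le\varepsilon^{-8}e^{-c/\varepsilon^2}\le C\varepsilon^{4+\beta}$. ∎

The lower bound will use the independent case. Tightness in this case is due to Zhong and Boumal [4] for $\beta=2$. Lemma 3.1 gives a short proof that also covers $\beta=4$.

**Lemma 4.5.** *If $W=G$ and $\sigma\ge1$, then with probability at least $1-Cne^{-c/\varepsilon^2}$ all $\lambda_i\ge1/2$ and the relaxation is tight.*

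*Proof.* We may assume that $\varepsilon$ is small, so $n\ge\varepsilon^{-2}$ is large. Apply (G1) and Lemma 3.2(i) to the problem without node $i$. Except with probability $e^{-n}$, the mean row $m'$ of $V'$ has norm $1-O(\varepsilon^2)$. Given that problem, $h^{(i)}$ equals $(1-1/n)m'$ plus a centered Gaussian vector whose expected squared norm is at most $\varepsilon^2$. By (G2), $\lambda_i\ge\|h^{(i)}\|\ge1/2$ except with probability $2e^{-c/\varepsilon^2}$. Take a union bound and apply Lemma 3.2(iii) with $T$ empty. ∎

### 4.3. Construction of the Noise

Fix a small $\delta>0$, depending on $\kappa$, and put $C_1=\delta^{-1/4}$. Define

$$k=\Big\lfloor\frac{\delta\sigma^4}{n\max\{1,\sqrt\tau\}}\Big\rfloor,\qquad N=n-k,\qquad\alpha=\frac{\beta-1}{\beta},\qquad\rho=\frac{\sqrt{N-1}}{\alpha\sigma^2}.$$

The quantity $\sigma^4/(n\sqrt\tau)$ equals $\sqrt n$ for $\beta=4$ and $\sigma$ for $\beta=2$. Hence $1\le k\le\delta\sqrt n$ under (3) for large $n$, and $k\to\infty$ if $\sigma/n^{1/4}\to\infty$.

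Split the nodes into $K=\{1,\dots,N\}$ and a set $B$ of $k$ nodes. For $i\in B$ and $j\in K$, let

$$W_{ij}=\overline{W_{ji}}=\sqrt{1-\rho^2}\,G_{ij}+\rho\,\xi_j,\qquad\xi_j=\frac1{\sqrt{N-1}}\sum_{l\in K}G_{jl}. \tag{5}$$

All other entries of $W$ equal those of $G$. Every off-diagonal entry is then standard normal.

Since $\|\xi\|\le\|G_{KK}\|_F$, the linear map $G\mapsto W$ is within $O(\rho\sqrt k)$ of the identity. Also $\rho^2k\le4\delta/\max\{1,\sqrt\tau\}$. Consequently,

$$\|\Sigma-I\|\le C\sqrt\delta\,\min\{1,\tau^{-1/4}\}, \tag{6}$$

and $W\in\mathcal G_n(\min\{\kappa,2\})$ when $\delta$ is small.

**Conventions.** From now on we normalize by $N$ instead of $n$:

$$M=(Y-I)/N,\qquad A=\sigma W/N,\qquad\varepsilon=\sigma/\sqrt N .$$

The value of $\tau$ is kept unchanged. Constants in $\lesssim$ and $O(\cdot)$ are absolute, and $n$ is large in terms of $\delta$. "With high probability" means with probability $1-O(n^{-5})$. We will use

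$$k\le\delta N\varepsilon^4=\delta\sigma^2\varepsilon^2,\qquad k\le2\delta\sqrt N,\qquad\rho^2\le4\delta,\qquad\varepsilon\le2/\log n. \tag{7}$$

Write $A_0=A_{KK}$ and $p=A_0\mathbf 1$. The block $M_{KK}$ is an instance of (2) with $N$ nodes and independent noise. By (5),

$$M_{BK}=\mathbf 1\varphi+\Gamma,\qquad\varphi_j=\frac1N+\frac{p_j}{\alpha\sigma^2},\qquad\Gamma=\varepsilon\sqrt{\frac{1-\rho^2}{N}}\;G_{BK},$$

where $\varphi$ is a row vector. The matrices $A_0$, $\Gamma$ and $A_{BB}$ are independent.

We also need two properties of the map $\nu$. If $u\in\mathbb U$, $\ell\ge0$ and $t\ne0$, then

$$|u-\nu(t)|\le2|\ell u-t|/|t|. \tag{8}$$

If $|t|\ge1/2$ and $t+s\ne0$, then

$$\nu(t+s)=\nu(t)+\frac{s-\nu(t)\operatorname{Re}(\overline{\nu(t)}s)}{|t|}+O(|s|^2). \tag{9}$$

The first follows from the triangle inequality. The second is Taylor's formula for $|s|\le1/4$ and is trivial otherwise.

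The next lemma shows that our choice of $\rho$ cancels the signal at the nodes of $B$.

**Lemma 4.6.** *With high probability, $\|A_0\|\lesssim\varepsilon$, $\|\varphi\|\lesssim1/\sigma$, and there are $y\in\mathbb U^N$ and $\ell\in\mathbb R^N$, determined by $A_0$, such that $m=\mathbf 1^*y/N$ is real and positive and*

$$\ell_jy_j=m+(A_0y)_j,\qquad\ell_j\ge\tfrac12,\qquad\|\ell-\mathbf 1\|+\|y-\mathbf 1\|\lesssim\sigma. \tag{10}$$

*With probability $1-O(n/\sigma^4)$, we also have $|\varphi y|\lesssim\varepsilon$.*

*Proof.* By (G1), $\|A_0\|\lesssim\varepsilon$. Hence $\|p\|\lesssim\sigma$ and $\|\varphi\|\lesssim1/\sigma$.

By Lemma 4.5, the relaxation for $M_{KK}$ has a unique solution $yy^*$, and its dual variables are at least $1/2$. Multiply $y$ on the right by a unit so that $m>0$, and let $\ell_j$ be the $j$th dual variable plus $1/N$. Then (1) gives the equation in (10).

Every $w\in\mathbb U^N$ with real mean $m'\ge0$ satisfies

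$$\|w-\mathbf 1\|^2=2N(1-m')\le2\|w-\mathbf 1m'\|^2. \tag{11}$$

Lemma 3.2(i) thus gives $\|y-\mathbf 1\|\lesssim\sigma$ and $1-m\lesssim\varepsilon^2$. It follows that

$$\ell_jy_j=1+p_j+r_j,\qquad r=(m-1)\mathbf 1+A_0(y-\mathbf 1),\qquad\|r\|\lesssim\varepsilon\sigma .$$

In particular $\|\ell-\mathbf 1\|\le\|p\|+\|r\|\lesssim\sigma$, which proves (10).

By (8) and (9), $y_j=1+\operatorname{Im}p_j+O(|r_j|+|p_j|^2)$. The function $\|p\|_4$ of $G$ is $O(\varepsilon)$-Lipschitz and has mean $O(\varepsilon N^{1/4})$. By (G2), $\|p\|_4^2\lesssim\varepsilon\sigma$ with high probability. Therefore $\|y-\mathbf 1-\operatorname{Im}p\|\lesssim\varepsilon\sigma$, and

$$\varphi y=m+\frac1{\alpha\sigma^2}\Big(\sum_jp_j+\sum_jp_j\operatorname{Im}p_j\Big)+O(\varepsilon).$$

The first sum has mean zero and variance $O(\sigma^2)$. Since $(\operatorname{Im}p_j)^2=-|\operatorname{Im}p_j|^2$, the second has mean $-\alpha\sigma^2(1-1/N)$. Its real coordinates are quadratic forms of bounded norm in the Gaussian vector $p$, whose covariance has norm $O(\varepsilon^2)$. Its variance is therefore $O(N\varepsilon^4)=O(\sigma^2)$.

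By Chebyshev's inequality, both sums are within $\varepsilon\sigma^2$ of their means with probability $1-O(n/\sigma^4)$. In that case $\varphi y=m-1+O(\varepsilon)=O(\varepsilon)$. ∎

### 4.4. Loss of Tightness

Define $h=M_{BK}\,y\in\mathbb F^B$. Given $A_0$,

$$h_i=\varphi y+\varepsilon\sqrt{1-\rho^2}\,\gamma_i\qquad(i\in B), \tag{12}$$

with independent standard normals $\gamma_i$. We now express the solutions of (QP) on $B$ in terms of $h$.

**Lemma 4.7.** *With high probability the following holds. Let $x=(w,z)\in\mathbb U^K\times\mathbb U^B$ be any solution of (QP), multiplied on the right by a unit so that $m'=\mathbf 1^*w/N$ is real and nonnegative. Put $\lambda_i=|(Mx)_i|$. Then $\|w-\mathbf 1\|\lesssim\sigma$ and*

$$|\lambda_iz_i-h_i-\alpha\varepsilon^2z_i|\le\varepsilon^2/16\qquad(i\in B). \tag{13}$$

*If there is no gap, then $\lambda_i\ge15\varepsilon^2/16$ for all $i\in B$.*

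*Proof.* We work on the high-probability event of Lemma 4.6. By (G1), we may also assume $\|W\|\lesssim\sqrt n$ and $\|\Gamma\|\lesssim\varepsilon$. None of the events used below depends on the choice of $x$.

*Step 1: $w$ is close to $y$.* Lemma 3.2(i) for the full problem, together with (11), gives $\|w-\mathbf 1\|\lesssim\sigma$. Optimality in each coordinate gives $(Mx)_i=\lambda_ix_i$. Put

$$d=w-y,\qquad f=\Gamma^*z+\varphi^*(\mathbf 1^*z),\qquad s=(m'-m)\mathbf 1+A_0d+f .$$

For $j\in K$ the optimality equation becomes

$$(\lambda_j+1/N)\,w_j=\ell_jy_j+s_j, \tag{14}$$

so (8) gives $\|d\|\le4\|s\|$. By (7), $\|f\|\lesssim\varepsilon\sqrt k+k/\sigma\lesssim\varepsilon\sqrt k$. By (11),

$$2N|m'-m|=\big|\|w-\mathbf 1\|^2-\|y-\mathbf 1\|^2\big|\lesssim\sigma\|d\| .$$

Thus $\|s\|\le C\varepsilon\|d\|+\|f\|$. Since $\varepsilon\to0$, we obtain

$$\|d\|+\|s\|\lesssim\varepsilon\sqrt k,\qquad|m'-m|\lesssim\varepsilon^2\sqrt{k/N}\le\varepsilon^4. \tag{15}$$

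*Step 2: the effect of $d$ on $B$.* Define a symmetric real-linear operator $J$ on $\mathbb F^N$ by

$$(Jv)_j=\big(v_j-y_j\operatorname{Re}(\bar y_jv_j)\big)/\ell_j .$$

It has norm at most $2$. Put $L=(I-JA_0)^{-1}$ and $R=LJ$. These operators depend only on $A_0$ and have bounded norms. The Neumann series shows that $R$ is symmetric and that $\|R-J\|\lesssim\varepsilon$.

By (9), (14) and (15), $d=Js+e$ with $\|e\|_1\lesssim\varepsilon^2k$. Solving for $d$ gives

$$d=R\Gamma^*z+R\big(\varphi^*(\mathbf 1^*z)\big)+(m'-m)R\mathbf 1+Le. \tag{16}$$

Let $\eta=C\varepsilon\sqrt{(\log n)/N}$. Since $\Gamma$ is independent of $A_0$, with high probability $\|\Gamma v\|_\infty\le\eta\|v\|$ for each of the following $O(N)$ vectors $v$:

- the standard real basis vectors of $\mathbb F^N$ and their images under $L$;
- the vector $R\mathbf 1$;
- the vectors $R(\varphi^*u)$, for $u$ in the standard real basis of $\mathbb F$.

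By real linearity and (7), the last three terms of (16) contribute to $\|\Gamma d\|_\infty$ at most

$$C\eta\big(k/\sigma+\varepsilon^4\sqrt N+\varepsilon^2k\big)\lesssim\varepsilon^3\sqrt{\log n}=o(\varepsilon^2).$$

For the first term, note that for each unit $u\in\mathbb F^B$, the vector $\Gamma^*u$ is $\varepsilon\sqrt{(1-\rho^2)/N}$ times a standard normal vector. Apply (G3) on a $1/4$-net of the unit sphere of $\mathbb F^B$, of size at most $9^{\beta k}$. With high probability,

$$\|\Gamma R\Gamma^*-\theta\varepsilon^2I\|\lesssim\varepsilon^2\sqrt{\frac{k+\log n}{N}},\qquad\theta=(1-\rho^2)\frac{\operatorname{tr}R}{\beta N}.$$

By (10), $\operatorname{tr}J=(\beta-1)\sum_j\ell_j^{-1}=(\beta-1)N(1+O(\varepsilon))$. Hence $\theta=\alpha+O(\delta)$. Since $\|z\|=\sqrt k$ and $k\le2\delta\sqrt N$, we conclude that

$$\|\Gamma d-\alpha\varepsilon^2z\|_\infty\lesssim\delta\varepsilon^2 .$$

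Now expand

$$(Mx)_B=h+\mathbf 1\varphi d+\Gamma d+(\mathbf 1\mathbf 1^*-I)z/N+A_{BB}z .$$

We have $|\varphi d|\lesssim\varepsilon\sqrt k/\sigma\le\sqrt\delta\,\varepsilon^2$ and $k/N\le\varepsilon^4$. Therefore

$$\lambda_iz_i=h_i+\alpha\varepsilon^2z_i+(A_{BB}z)_i+O(\sqrt\delta\,\varepsilon^2)\qquad(i\in B). \tag{17}$$

*Step 3: interactions inside $B$.* Put $\Delta=\|A_{BB}z\|_\infty$ and $\omega_j=1/\max\{|h_j|,\varepsilon^2\}$. Since $\alpha\le3/4$ and $\delta$ is small, (17) gives $|\lambda_jz_j-h_j|\le\varepsilon^2+\Delta$. By (8) and the trivial bound $2$, we have $|z_j-\nu(h_j)|\le2(\varepsilon^2+\Delta)\omega_j$. With $\nu$ applied entrywise, this yields

$$\Delta\le\|A_{BB}\nu(h)\|_\infty+2(\varepsilon^2+\Delta)\max_{i\in B}\sum_{j\in B}|A_{ij}|\omega_j. \tag{18}$$

The matrix $A_{BB}$ is independent of $h$. With high probability the first term is therefore $O(\varepsilon\sqrt{k(\log n)/N})=o(\varepsilon^2)$.

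Given $A_0$, the $\omega_j$ are independent and lie in $[0,\varepsilon^{-2}]$. Their means are $O(1/\varepsilon)$, by (12) and $\beta\ge2$. Chernoff's bound gives $\|\omega\|_1\lesssim k/\varepsilon+\varepsilon^{-2}\log n$ with high probability. Moreover $\|\omega\|^2\le\varepsilon^{-2}\|\omega\|_1$, so $\|\omega\|\sqrt{\log n}\le\|\omega\|_1+\varepsilon^{-2}\log n$. Applying (G2) to each row of $A_{BB}$ gives, with high probability,

$$\max_{i\in B}\sum_{j\in B}|A_{ij}|\omega_j\lesssim\frac{\varepsilon}{\sqrt N}\big(\|\omega\|_1+\|\omega\|\sqrt{\log n}\big)\lesssim\frac k{\sqrt N}+\frac{\log n}{\sigma}\lesssim\delta .$$

Thus (18) implies $\Delta\lesssim\delta\varepsilon^2$. For small $\delta$, (13) follows from (17).

*Step 4: the dual constraint.* If there is no gap, then $xx^*$ solves (SDP). By (1), the $\lambda_i$ are its dual variables, so $\Lambda-M\succeq0$.

Fix $i\in B$, and let $t=\Gamma_i^*$, where $\Gamma_i$ is row $i$ of $\Gamma$. Test $\Lambda-M$ on the vector that equals $t$ on $K$, equals $1$ at $i$, and vanishes elsewhere. This gives

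$$\lambda_i\ge2\|t\|^2-2|\varphi t|-t^*(\Lambda-M)_{KK}\,t .$$

By (14), $\lambda_j+1/N\le1+|\ell_j-1|+|s_j|$ for $j\in K$. Step 2 gives $\|t\|_\infty\le\eta$. Dropping the nonpositive term $-|\mathbf 1^*t|^2/N$, we get

$$\begin{aligned}t^*(\Lambda-M)_{KK}\,t&\le(1+\|A_0\|)\|t\|^2+\big(\|\ell-\mathbf 1\|+\|s\|\big)\|t\|_\infty\|t\|\\&\le\|t\|^2+O(\varepsilon^3\sqrt{\log n}).\end{aligned}$$

Next, $|\varphi t|\lesssim\varepsilon/\sigma\le\sqrt\delta\,\varepsilon^2$, by (7) and $k\ge1$. Finally, (G3) gives $\|t\|^2=(1-\rho^2+o(1))\varepsilon^2$ for all $i\in B$ with high probability. Hence $\lambda_i\ge(1-O(\sqrt\delta))\varepsilon^2\ge15\varepsilon^2/16$. ∎

*Proof of Theorem 4.2.* Suppose the conclusions of Lemma 4.7 hold and some $i\in B$ has $|h_i|\le\varepsilon^2/16$. Since $\alpha\le3/4$, (13) gives $\lambda_i\le14\varepsilon^2/16$. There is therefore a gap.

Condition on an $A_0$ for which all conclusions of Lemma 4.6 hold, including $|\varphi y|\lesssim\varepsilon$. By (12), the $h_i$ are independent and have density at least $c\varepsilon^{-\beta}$ on the ball of radius $2\varepsilon$ about zero. Each satisfies $|h_i|\le\varepsilon^2/16$ with probability at least $c\varepsilon^\beta$. Since $k\varepsilon^\beta\ge\frac\delta2\min\{\tau,\sqrt\tau\}$,

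$$\mathbb P(\text{gap})\ge\big(1-O(n/\sigma^4)\big)\big(1-e^{-c\delta\min\{\tau,\sqrt\tau\}}\big)-O(n^{-5}).$$

Under (3) we have $n/\sigma^4\le\delta$ and $\tau\ge1/n$, which proves (a). If $\tau\to\infty$, then $n/\sigma^4\to0$, and (b) follows from this bound and (6).

For (c), we have $k\to\infty$ and $n/\sigma^4\to0$. With probability tending to one, some $i\in B$ has $|h_i-\varepsilon\mathbf i|\le\varepsilon/20$, where $\mathbf i$ is an imaginary unit. By (13) and (8), $|z_i-\mathbf i|\le1/5$. Since $\|w-\mathbf 1\|\lesssim\sigma$, some $j\in K$ has $|w_j-1|\lesssim\varepsilon$. Then $|z_i-w_j|\ge\sqrt2-1/5-o(1)\ge1$. Every $u\in\mathbb U$ is at distance at least $1/2$ from one of these two entries. ∎

*Proof of Corollary 4.3.* Use the construction with $\kappa=2$. A gap occurs with probability at least $c/n$, so it suffices to show that discordance fails with probability $o(1/n)$.

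By (5), $\|W-G\|\le\rho^2\|G\|+\rho\sqrt k\,\|\xi\|\lesssim\sqrt\delta\,\|G\|$. By [1, Theorem 4.1], $\|G\|\le\frac52\sqrt n$ with probability at least $1-e^{-n/8}-5n^{-5}$. For small $\delta$, this event implies $\|W\|\le3\sqrt n$.

Each $(W\mathbf 1)_i$ is a centered Gaussian vector in $\mathbb R^4$ with covariance at most $(n/2)I$. Hence

$$\mathbb P\big(\|W\mathbf 1\|_\infty>2\sqrt{n\log n}\big)\le n\,\mathbb P(\chi_4^2>8\log n)=O(n^{-3}\log n).\qquad∎$$

## 5. CONCLUSION

How far the order $n^{1/4}$ of [1] can be improved depends on what is assumed about the noise. Discordance alone allows no improvement in order. For Gaussian noise with covariance within a fixed factor $\kappa>1$ of the standard one, the worst-case threshold is $n^{3/8}$ for quaternions and $n^{1/3}$ for complex numbers. Independent noise keeps the relaxation tight up to order $\sqrt{n/\log n}$, but this guarantee does not survive a vanishing perturbation of the covariance in operator norm. It remains open whether a stronger polynomial-time relaxation stays tight beyond $n^{3/8}$ for every noise law in $\mathcal G_n(\kappa)$.
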